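# On the exact rate of the Douglas–Rachford splitting algorithm: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the exact worst-case bound on the fixed-point residual of the Douglas–Rachford splitting (DRS) method. Earlier proofs combine the inequalities of all iterations, using multipliers obtained from a semidefinite program. We instead compare the residual with a geometric sequence whose ratio is read off from the iterates. This takes one completed square and a one-line induction, and the constant $(N-1)^{N-1}/N^N$ appears as the maximum of $h(1-h)^{N-1}$. The argument extends to the over-relaxed method.

**Key words:** Douglas–Rachford splitting method, Krasnoselski–Mann iteration, Exact convergence rate

## 1. Introduction

Let $A,B:\mathbb{R}^n\rightrightarrows\mathbb{R}^n$ be maximally monotone. The problem of interest is

$$
\underset{x\in\mathbb{R}^n}{\text{find}}\quad 0\in Ax+Bx. \tag{1}
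$$

The DRS method solves (1) by evaluating the resolvents of $A$ and $B$ separately. It goes back to Douglas and Rachford [4], and its extension to monotone operators is due to Lions and Mercier [10]. Its link with the proximal point method is developed by Eckstein and Bertsekas [6]. Algorithm 1 states the method in the notation of Section 2.

> **Algorithm 1.** The DRS method
>
> **Parameters:** iteration count $N$, stepsize $\gamma>0$, relaxation factor $\lambda\in(0,2)$.
>
> **Inputs:** operators $A$ and $B$, starting point $w^1\in\mathbb{R}^n$.
>
> For $k=1,\dots,N$:
>
> i) $x^k=J_{\gamma B}(w^k)$.
>
> ii) $y^k=J_{\gamma A}(2x^k-w^k)$.
>
> iii) $w^{k+1}=w^k+\lambda(y^k-x^k)$.

Eliminating $x^k$ and $y^k$ gives $w^{k+1}=Tw^k$, where

$$
T=\left(1-\tfrac{\lambda}{2}\right)I+\tfrac{\lambda}{2}S \tag{2}
$$

and $S=R_{\gamma A}R_{\gamma B}$. We assume throughout that $T$, or equivalently $S$, has a fixed point $w^\star$.

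Our aim is a simple proof of the exact rate in Abbaszadehpeivasti and Zamani [1, Theorem 1]. Section 2 fixes the notation. Section 3 proves the rate and recalls why it is sharp. Section 4, which is not needed for that proof, treats $\lambda\in[1,2)$.

## 2. Terminology and notation

We write $\langle\cdot,\cdot\rangle$ for the Euclidean inner product, $\|\cdot\|$ for its norm and $I$ for the identity, and we set $0^0=1$. An operator $S$ is nonexpansive if $\|Sx-Sy\|\le\|x-y\|$ for all $x,y$.

The resolvent of a maximally monotone operator $A$ is $J_A=(I+A)^{-1}$, and its reflected resolvent is $R_A=2J_A-I$. The latter is everywhere defined and nonexpansive [2, Chapter 23]. Hence $R_{\gamma A}R_{\gamma B}$ is nonexpansive. If $A$ is the normal cone operator of a subspace, then $R_{\gamma A}$ is the orthogonal reflection across that subspace.

## 3. Sublinear convergence of the DRS method

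For $\lambda=1$, the classical estimate is $\|Tw^N-w^N\|^2\le\frac1N\|w^1-w^\star\|^2$; see Brézis and Lions [3] and He and Yuan [8]. The exact constant was found by Lieder [9, Theorem 4.9] for the Krasnoselski–Mann iteration and by Gu and Yang [7] for the proximal point method.

Gu and Yang use performance estimation [5] and verify that a matrix of order proportional to $N$ is positive semidefinite. Abbaszadehpeivasti and Zamani [1] give a shorter proof through an explicit sum-of-squares identity, with three families of weights depending on $k$ and $N$. Yoon et al. [11, Section 5.3] convert the certificate of [7] into an equivalent Lyapunov argument. The proof below needs no such weights and no summation over the iterations. As in [1], we state the result for any nonexpansive operator.

**Theorem 1.** *Suppose that $S:\mathbb{R}^n\to\mathbb{R}^n$ is nonexpansive and $Sw^\star=w^\star$. Given $w^1\in\mathbb{R}^n$, let $w^{k+1}=\frac12(w^k+Sw^k)$. Then, for every $N\ge1$,*

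$$
\left\|\tfrac12Sw^N-\tfrac12w^N\right\|^2\le\frac{(N-1)^{N-1}}{N^N}\,\|w^1-w^\star\|^2. \tag{3}
$$

*Proof.* Translate so that $w^\star=0$, and put $a_k=\|w^k\|^2$ and $r^k=w^k-w^{k+1}$. The left side of (3) is $\|r^N\|^2$. We have $Sw^k=w^{k+1}-r^k$ and $Sw^k-Sw^{k+1}=2r^{k+1}-r^k$. Squaring $\|Sw^k\|\le\|w^{k+1}+r^k\|$ and $\|Sw^k-Sw^{k+1}\|\le\|r^k\|$ therefore gives

$$
\langle r^k,w^{k+1}\rangle\ge0,\qquad \|r^{k+1}\|^2\le\langle r^{k+1},r^k\rangle. \tag{4}
$$

*One step.* For $h\in[0,\frac12]$, define

$$
e_k=\|r^k\|^2+2h\langle r^k,w^{k+1}\rangle=(1-2h)\|r^k\|^2+2h\langle r^k,w^k\rangle .
$$

Since $a_k-a_{k+1}=\|r^k\|^2+2\langle r^k,w^{k+1}\rangle$, the first inequality in (4) yields

$$
\|r^k\|^2\le e_k\le a_k-a_{k+1}. \tag{5}
$$

This settles $N=1$, so let $N\ge2$. With $z=hw^{k+1}+(1-h)r^k=hw^k+(1-2h)r^k$, the second inequality in (4) yields

$$
e_{k+1}\le 2\langle r^{k+1},z\rangle-\|r^{k+1}\|^2\le\|z\|^2=(1-2h)e_k+h^2a_k. \tag{6}
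$$

*Choice of $h$.* Take the largest $h\in[0,\frac12]$ such that $a_{k+1}\le(1-h)a_k$ for all $k<N$. It exists because these conditions are closed and, by (5), hold for $h=0$. Then $a_k\le(1-h)^{k-1}a_1$ for $k\le N$. Consider the inequality

$$
e_k\le h(1-h)^{k-1}a_1. \tag{7}
$$

It holds for at least one $k\le N$. If $h=\frac12$, then (6) gives $e_2\le a_1/4$, which is (7) for $k=2$. If $h<\frac12$, maximality forces $a_{k+1}=(1-h)a_k$ for some $k<N$, and then (5) gives $e_k\le ha_k$, which implies (7).

Moreover, (7) passes from any $k<N$ to $k+1$, since by (6)

$$
e_{k+1}\le\big((1-2h)h+h^2\big)(1-h)^{k-1}a_1=h(1-h)^ka_1 .
$$

Thus (7) holds for $k=N$. On $[0,1]$, the function $h(1-h)^{N-1}$ is largest at $h=1/N$. Hence

$$
\|r^N\|^2\le e_N\le h(1-h)^{N-1}a_1\le\frac{(N-1)^{N-1}}{N^N}\,a_1. \qquad\square
$$

The inequalities (4) are standard, and they are the ones used in [1, 7, 11]. The square discarded in (6) is

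$$
\|z-r^{k+1}\|^2=\|w^{k+2}-2(1-h)w^{k+1}+(1-h)w^k\|^2 .
$$

It is taken from the identity in [1], where it occurs with $h=1/N$; see also [11]. What we add is the scalar recursion (6) with a free parameter, and the choice of that parameter from the trajectory. This choice is what removes the multipliers.

The proof applies unchanged in any real Hilbert space. It also gives more than (3). If $N\ge2$ and $q$ is the smallest number in $[\frac12,1]$ with $\|w^{k+1}-w^\star\|^2\le q\|w^k-w^\star\|^2$ for all $k<N$, then

$$
\|w^{N+1}-w^N\|^2\le(1-q)\,q^{N-1}\|w^1-w^\star\|^2. \tag{8}
$$

For $q<1$, the right side is exactly the squared residual of the DRS method on two lines in the plane. We recall this example from [1, Theorem 2]. The underlying rotation appears in [7].

**Theorem 2.** *Let $\gamma>0$, $\lambda=1$ and $N\ge1$. There are two lines through the origin of $\mathbb{R}^2$ such that Algorithm 1, applied to their normal cone operators, attains equality in (3) from every starting point.*

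*Proof.* Identify $\mathbb{R}^2$ with $\mathbb{C}$. For $\theta\in(0,\frac\pi2]$, let $B$ and $A$ be the normal cone operators of $\mathbb{R}$ and $e^{i\theta}\mathbb{R}$, respectively. Then $S$ is multiplication by $e^{2i\theta}$, so $w^\star=0$ and $T$ is multiplication by $\zeta=\frac12(1+e^{2i\theta})$. With $h=\sin^2\theta$, we have $|\zeta|^2=1-h$ and $|1-\zeta|^2=h$. Therefore

$$
\|Tw^N-w^N\|^2=h(1-h)^{N-1}\|w^1\|^2 .
$$

Choose $\theta$ so that $h=1/N$. $\square$

## 4. The over-relaxed DRS method

Lieder's theorem also covers over-relaxation, with a proof that is reported in [1] to take seven pages. Our argument gives this extension, quoted as inequality (3) in [1], once the one-step calculation is adjusted.

**Theorem 3.** *Suppose that $S$ is nonexpansive, $Sw^\star=w^\star$ and $\lambda\in[1,2)$. Define $T$ by (2) and let $w^{k+1}=Tw^k$. Then, for every $N\ge1$,*

$$
\|Tw^N-w^N\|^2\le\frac{\lambda}{2-\lambda}\cdot\frac{(N-1)^{N-1}}{N^N}\,\|w^1-w^\star\|^2. \tag{9}
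$$

*If $\lambda\le1+\sqrt{(N-1)/N}$, then Algorithm 1 attains equality on a suitable pair of lines in $\mathbb{R}^2$.*

*Proof.* Take $w^\star=0$, define $a_k$ and $r^k$ as before, and put $\kappa=(2-\lambda)/\lambda\in(0,1]$. Expanding the squares gives the usual inequality for averaged operators,

$$
\|Tx-Ty\|^2+\kappa\|(I-T)x-(I-T)y\|^2=\left(1-\tfrac\lambda2\right)\|x-y\|^2+\tfrac\lambda2\|Sx-Sy\|^2\le\|x-y\|^2 .
$$

For the pairs $(w^k,0)$ and $(w^k,w^{k+1})$, it reads

$$
s_k:=a_k-a_{k+1}-\kappa\|r^k\|^2\ge0,\qquad
2\kappa\langle r^{k+1},r^k\rangle\ge(1+\kappa)\|r^{k+1}\|^2-(1-\kappa)\|r^k\|^2. \tag{10}
$$

For $h\in[0,\frac12]$, set $e_k=\kappa\big(\|r^k\|^2+hs_k\big)$. Then

$$
\kappa\|r^k\|^2\le e_k\le a_k-a_{k+1}, \tag{11}
$$

which settles $N=1$. The definition of $s_k$ also gives

$$
2\langle r^k,w^{k+1}\rangle=s_k-(1-\kappa)\|r^k\|^2,\qquad
2\langle r^{k+1},w^{k+1}\rangle=s_{k+1}+(1+\kappa)\|r^{k+1}\|^2 .
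$$

Let $z=hw^{k+1}+\kappa(1-h)r^k$. These identities and (10) yield

$$
\begin{aligned}
e_{k+1}&\le2\kappa\langle r^{k+1},z\rangle-\kappa^2\|r^{k+1}\|^2+\kappa(1-\kappa)(1-h)\|r^k\|^2\\
&\le\|z\|^2+\kappa(1-\kappa)(1-h)\|r^k\|^2\\
&=h^2a_{k+1}+\kappa h(1-h)s_k+\kappa(1-h)^2\|r^k\|^2\\
&=(1-2h)e_k+h^2a_k-(1-\kappa)h^2s_k\\
&\le(1-2h)e_k+h^2a_k .
\end{aligned}
$$

In the proof of Theorem 1, the bound on $e_N$ was obtained from this recursion and $0\le e_k\le a_k-a_{k+1}$ alone. The same choice of $h$ therefore gives $e_N\le\frac{(N-1)^{N-1}}{N^N}a_1$ for $N\ge2$, and (9) follows from (11).

For equality, take the lines in the proof of Theorem 2. Now $T$ is multiplication by $\zeta=1-\frac\lambda2+\frac\lambda2e^{2i\theta}$. With $h=\lambda(2-\lambda)\sin^2\theta$, we have $|\zeta|^2=1-h$ and $\kappa|1-\zeta|^2=h$. Hence $\kappa\|r^N\|^2=h(1-h)^{N-1}a_1$. The value $h=1/N$ is available whenever $\lambda(2-\lambda)\ge1/N$, which for $\lambda\ge1$ is the stated condition. $\square$
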